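# The Shot Cost of Supervised Learning with Entangled States

Claude

*Autonomous unpublished manuscript*

## Abstract

In Quantum Machine Learning (QML), a single training sample that is entangled with a reference system can determine an unknown unitary operator. Recent work shows that such samples also flatten the loss landscape, and simulations suggest that the entanglement entropy decides how hard training is. However, the shape of a landscape does not determine how many measurements (shots) training requires. In this work, we determine this cost. For every sample and every number of shots, we find the smallest training loss and the smallest risk that any optimizer can guarantee, up to universal constant factors. For tensor-power samples with entanglement entropy $E$ in dimension $d$, the loss drops from one to zero at $d^{2+o(1)}e^{2E}$ shots. The risk is instead governed by the small Schmidt coefficients, and low entropy makes generalization more expensive. Furthermore, with $t\le d$ adaptively chosen samples, risk $\varepsilon$ takes $\Theta(d^4/(t\varepsilon))$ shots, which limits every warm-starting scheme. Lastly, for arbitrary models, a shot on an entangled sample can be simulated by polylogarithmically many shots on separable samples.

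## 1 Introduction

A basic task in QML is to reproduce an unknown unitary operator from examples of its action. A classical optimizer adjusts a model, typically a Parameterized Quantum Circuit (PQC), until it has low *loss* on the training samples. The result is judged by its *risk*, the loss averaged over all inputs. Sharma et al. [2] showed that entanglement with a reference system can replace training data: in dimension $d$, one sample of full Schmidt rank does the work of about $d$ separable samples. This result assumes that training succeeds and does not count its cost.

Mandl et al. [1] studied that cost through the loss landscape. They proved that, within small Frobenius-norm balls, a maximally entangled sample allows an exponentially smaller improvement than a separable one. In their simulations, the improvement followed the entanglement entropy rather than the Schmidt rank. They therefore proposed two ways to combine easy training with low risk: samples of full rank but low entropy, and warm starts that move from weakly to strongly entangled samples. It remained open whether either proposal saves resources.

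In this work, we answer these questions for a fully expressive model by counting the shots spent on evaluating the loss. We prove lower bounds for every optimizer and construct learners that match them for every set of Schmidt coefficients. The results confirm the role of the entropy for the training loss. They also show that low-entropy samples do not reduce the cost of generalization, and that a warm start saves at most a factor of the order of its number of stages.

Section 2 fixes the notation, and Section 3 states the problem. Section 4 gives the optimal loss and risk for one sample, and Section 5 treats several samples and arbitrary PQCs. We discuss the results in Section 6, review related work in Section 7, and conclude in Section 8. The proofs are in the appendices.

## 2 Background

Throughout, $d=\dim\mathcal H_X\ge 8$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$.

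### 2.1 Entangled Training Samples

A sample is a pure state on $\mathcal H_X\otimes\mathcal H_R$ with Schmidt decomposition

$$|\alpha\rangle=\sum_{k=1}^d\sqrt{c_k}\,|k\rangle_X|k\rangle_R,\qquad 0\le c_1\le\dots\le c_d .$$

Note that the *weights* $c_k$ are in increasing order. The reduced state is $\rho=\sum_k c_k|k\rangle\langle k|$, and the entanglement entropy is $E(\alpha)=-\sum_k c_k\ln c_k$. We denote by $P_k$ the projector onto the first $k$ Schmidt vectors and by $T_k=c_1+\dots+c_k$ their total weight, with $T_0=0$. The ordering implies $c_k\le 1/(d-k+1)$.

### 2.2 Loss and Risk

For a target $U\in\mathcal U(d)$ and a hypothesis $V\in\mathcal U(d)$, the loss is the infidelity of the two outputs. The risk is its average over Haar-random inputs in $\mathcal H_X$ [2]:

$$L_{U,\alpha}(V)=1-|\operatorname{Tr}(\rho V^\dagger U)|^2,\qquad R_U(V)=\frac{d^2-|\operatorname{Tr}(V^\dagger U)|^2}{d(d+1)} .$$

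For every phase $\omega$, we have $R_U(V)\le\|V-\omega U\|_F^2/d$.

## 3 Motivation and Problem Statement

Consider the non-maximally entangled (NME) sample $\alpha_p$ with $c_d=1-p$ and all other weights equal, where $0<p\le1/2$. It has full Schmidt rank, so zero loss implies zero risk. For small $p$, its landscape is also close to that of a separable sample. It thus appears to be both easy to train on and sufficient for generalization. To test this, we must account for the precision to which the loss is known.

A *shot* with sample $\alpha$ and hypothesis $V$ returns $Y=1$ with probability $1-L_{U,\alpha}(V)$ and $Y=0$ otherwise. This is one run of the usual circuit for estimating the loss [2, 3]. A *learner* knows the sample, performs $N$ shots, and returns a unitary $\hat V$. It may choose each hypothesis using earlier outcomes, randomness, and unlimited classical computation. Every optimizer that works with estimated loss values, including finite-difference and parameter-shift gradients, is such a learner.

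Our aim is to determine

$$L^*_\alpha(N)=\inf\,\sup_U\,\mathbb E\,L_{U,\alpha}(\hat V),\qquad R^*_\alpha(N)=\inf\,\sup_U\,\mathbb E\,R_U(\hat V),$$

where the infimum is over all learners. As in the analytical part of [1], the target is an arbitrary unitary and the model can express all of $\mathcal U(d)$. All our lower bounds also hold on average over Haar-random targets.

## 4 Training with a Single Sample

### 4.1 Training Loss

**Theorem 1.** *For every sample $\alpha$ and every $N\ge1$,*

$$L^*_\alpha(N)\asymp\min_{0\le r\le d}\left\{T_{d-r}+\frac{d^2r^2}{N}\right\}.\tag{1}$$

The proof is given in Appendices A.2 and B.2.

Thus, fitting the $r$ heaviest Schmidt vectors costs about $d^2r^2$ shots, and the weight of the others remains as loss. For tensor-power samples, the relevant $r$ is determined by the entropy, and the transition is sharp.

**Corollary 1.** *Let $\beta$ be a fixed two-qubit state, $\alpha=\beta^{\otimes n}$, $d=2^n$, and $\gamma>0$. As $n\to\infty$,*

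$$L_\alpha^*(N)\to\begin{cases}1&\text{if }N\le d^2e^{2E(\alpha)-\gamma n},\\ 0&\text{if }N\ge d^2e^{2E(\alpha)+\gamma n}.\end{cases}$$

The proof is given in Appendix A.2.

Each additional bit of entanglement entropy therefore multiplies the cost of training by four, to leading order in the exponent. All entangled samples in this family have the same Schmidt rank. This gives a rigorous counterpart to the observation in [1] that the entropy, and not the rank, predicts trainability.

### 4.2 Risk

The risk depends on the other end of the Schmidt spectrum. In the following, $1/0=\infty$.

**Theorem 2.** *For every sample $\alpha$ and every $N\ge1$,*

$$R^*_\alpha(N)\asymp\frac1d\min_{0\le m\le d}\left\{m+\frac1N\Big(\sum_{k>m}\frac{k}{\sqrt{c_k}}\Big)^2+\frac{d^4}{N^2}\sum_{k>m}\frac{k^2}{c_k^2}\right\}.\tag{2}$$

The proof is given in Appendices A.3 and B.3.

The first term counts the Schmidt vectors that the learner abandons. For Schmidt rank $r$ and $N\to\infty$, it gives risk $\asymp 1-r/d$, which is the bound of [2] up to constants. The second term is the statistical error on the remaining vectors.

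The third term arises because the loss is a single number. Errors on the heavy Schmidt vectors leave a residual loss of order $d^4/N$, and the shot noise of this residual hides the light vectors. For example, let $k\le d/2$ weights equal a sufficiently small $\tau$, with the others uniform. For risk well below $k/d$, the second term alone would require about $k^3/\tau$ shots. The true cost is of order $d^2k/\tau$.

**Corollary 2.** *A maximally entangled sample has $R_\alpha^*(N)\asymp\min\{1,d^4/N\}$. Every sample satisfies*

$$R^*_\alpha(N)\gtrsim\min\left\{1,\ \frac{d^4}{N}\cdot\frac{\ln d}{E(\alpha)}\right\}.$$

The proof is given in Appendix A.3.

Hence, up to a constant factor, no single sample generalizes faster than the maximally entangled one. For the example of Section 3, the two theorems give

$$L^*_{\alpha_p}(N)\asymp\min\Big\{1,\ p+\frac{d^2}N,\ \frac{d^4}N\Big\},\qquad R^*_{\alpha_p}(N)\asymp\min\Big\{1,\ \frac{d^4}{pN}\Big\}.$$

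The loss reaches order $p$ after $d^2/p$ shots, but the risk stays of order one for $d^2$ times longer.

## 5 Training with Several Samples

### 5.1 Warm Starts

We now allow the learner to use up to $t$ distinct samples. It may design each new sample from the outcomes observed so far and switch between samples freely. Let $R^*_t(N)$ be the optimal worst-case expected risk with $N$ shots in total.

**Theorem 3.** *For all $t,N\ge1$,*

$$R^*_t(N)\asymp\min\left\{1,\ \frac{d^4}{N\min\{t,d\}}\right\}.$$

*The lower bound has two extensions.*

*(i) If each shot may be any measurement of $(U\otimes I)|\alpha\rangle$ with at most $b$ outcomes, it holds with $bN$ in place of $N$.*

*(ii) If all samples share their Schmidt vectors and the order of their weights, it holds with $t=1$, however many samples are used.*

The proof is given in Appendices A.4 and B.4.

For $t\le d$ and small $\varepsilon$, the product of samples and shots needed for risk $\varepsilon$ is thus $\Theta(d^4/\varepsilon)$. The factor $d$ that entanglement saves in training data is paid in full in shots. A warm start with $t$ stages saves at most a factor $O(t)$, and gradually flattening the weights of one sample saves at most a constant. By (i), a local loss with $n+1$ possible values on $n$ qubits, as in [3], gains at most a factor $O(n)$.

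### 5.2 Arbitrary PQCs

If the target is known to lie in the family of a small PQC, the preceding lower bounds need not apply. The next result holds for every target separately and therefore covers this case.

**Theorem 4.** *Let $0<\eta<1/2$. Given $\alpha$ and $V$, there is a procedure that performs $O(\log^3(1/\eta))$ shots on separable samples in expectation and, for every $U$, returns $1$ with a probability within $\eta$ of $1-L_{U,\alpha}(V)$. It uses only hypotheses of the form $VD$ with known unitaries $D$.*

The proof is given in Appendix C.

Apply the theorem to each shot with error $\eta/N$. Then any $N$-shot training process with entangled samples is reproduced, within total variation distance $\eta$, by $O(N\log^3(N/\eta))$ separable shots in expectation. For no PQC and no optimizer can the reference system save more than this polylogarithmic factor.

## 6 Discussion

Theorems 1 and 2 explain why NME samples look attractive in experiments that monitor the training loss. A low-entropy sample is easier to fit because its loss gives little weight to most of the operator. The same small weights make the rest of the operator more expensive to learn.

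The optimal learner fits the Schmidt vectors in order of decreasing weight. Once the heavy ones are fitted, almost every shot returns $1$, and the rare outcomes $0$ reveal the lighter ones. A form of warm starting is thus useful within one sample, although it cannot beat maximal entanglement by more than a constant.

Two restrictions should be kept in mind. First, our learners use a fully expressive model, and we do not claim that gradient descent on a particular PQC attains their rates. Second, the lower bounds concern training through a loss. Full tomography of the output of a maximally entangled sample reaches risk $\varepsilon$ with $O(d^2/\varepsilon)$ copies.

## 7 Related Work

The closest results are those of Mandl et al. [1], described above, and of Wang et al. [4]. The latter showed that high Schmidt rank can be harmful when measurements are limited. Their lower bounds concern the prediction of a fixed observable from random samples measured on $\mathcal H_X$, and they name the learning of unitaries as an open direction. Exponential obstacles to variational learning also follow from barren plateaus [5] and statistical-query bounds [6]. To our knowledge, matching bounds in terms of the whole Schmidt spectrum were not known.

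Measurements with few outcomes have been studied for mixed-state tomography [7, 8]. Learning one vector from overlap tests, the separable case of Theorem 1, is studied in [9] and is related to bandit phase retrieval [10]. With coherent access, unitaries can be learned much faster [11]. The works [12, 13] compare risks under different input ensembles, whereas Theorem 4 reproduces the outcomes of individual shots.

Our lower bounds use the van Trees method [14], which Gill and Massar [15] applied to quantum estimation. Bounding the Fisher information of a few-outcome observation and summing over adaptive rounds is an established technique [16, 17]. To obtain the third term of (2), we add a Hardy-type inequality for the reciprocal loss. Our learners start from the spectral initialization used in phase retrieval [18], and Theorem 4 uses randomized truncation [19].

## 8 Conclusion

We determined the optimal training loss and risk for every entangled sample and every number of shots, up to universal constants. Low entanglement entropy lowers the cost of fitting a tensor-power sample, but it does not lower the cost of generalization. Under the fidelity loss, the benefit of a reference system is a smaller training set. Determining the corresponding curves for targets from a structured PQC family remains open.

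## Appendix A: Lower Bounds

We draw $U$ from the Haar measure and may therefore assume that the learner is deterministic. Let $y$ be the sequence of outcomes and $p_y(U)$ its probability. Expectations are over $U$ and $y$.

### A.1 Information in a Shot

For Hermitian $H$, let $\partial_Hf(U)=\frac{d}{ds}f(Ue^{\mathrm isH})|_{s=0}$. For real $f$, let $\nabla f$ be the Hermitian matrix with $\partial_Hf=\operatorname{Tr}(H\nabla f)$. Given an orthonormal basis, put $H_{ii}=|i\rangle\langle i|$ and, for $i<j$,

$$H_{ij}=\tfrac1{\sqrt2}(|i\rangle\langle j|+|j\rangle\langle i|),\qquad H_{ji}=\tfrac{\mathrm i}{\sqrt2}(|i\rangle\langle j|-|j\rangle\langle i|).$$

For a symmetric array $w_{ij}\ge0$, define

$$\Delta_wf=\sum_{i,j}w_{ij}\partial_{H_{ij}}^2f,\qquad\Gamma_w(f)=\sum_{i,j}w_{ij}|(\nabla f)_{ij}|^2,\qquad I_w=\mathbb E\,\Gamma_w(\ln p_y).$$

We use the subscript $S$ when $w$ is the indicator of the pairs of basis vectors that lie in a subspace $S$ spanned by basis vectors.

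The Haar measure is invariant, so we can integrate $p_y\Delta_wf_y$ by parts for each $y$. Since $\nabla p_y=0$ wherever $p_y=0$, the Cauchy–Schwarz inequality gives, for all smooth real $f_y$,

$$(\mathbb E\,\Delta_wf_y)^2\le I_w\,\mathbb E\,\Gamma_w(f_y).\tag{3}$$

Here the basis and $w$ may depend on $y$.

Let $W=V^\dagger U$, let $A=\operatorname{diag}(a_i)$ be real, and let $z=\operatorname{Tr}(AW)$. We have $\partial_Hz=\mathrm i\operatorname{Tr}(AWH)$ and $\sum w_{ij}H_{ij}^2=\sum w_{ij}|i\rangle\langle i|$. With $\operatorname{Im}M=(M-M^\dagger)/2\mathrm i$, it follows that

$$-\nabla|z|^2=2\operatorname{Im}(\bar zAW),\qquad-\Delta_w|z|^2=2\sum_{i,j}w_{ij}\big(a_i\operatorname{Re}(\bar zW_{ii})-a_i^2|W_{ij}|^2\big).\tag{4}$$

Both expressions are unchanged by a phase in $W$, so we may assume $z\ge0$ when bounding them.

Let $q(U)$ be the probability of an outcome of any measurement of $(U\otimes I)|\alpha\rangle$. By the Cauchy–Schwarz inequality,

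$$|\partial_Hq|\le2\sqrt{q\operatorname{Tr}(\rho H^2)}.\tag{5}$$

In the Schmidt basis, $\operatorname{Tr}(\rho H^2)=\frac12\sum_{i,j}(c_i+c_j)|\langle i|H|j\rangle|^2$. Call $w$ *admissible* if $w_{ij}(c_i+c_j)\le1$. Applying (5) to the matrix with entries $w_{ij}(\nabla q)_{ij}$ then gives $\Gamma_w(q)\le2q$.

For fixed $U$, the scores $\nabla\ln q$ of successive shots are martingale differences. If $\ell_s$ is the loss of the hypothesis in shot $s$, this shows

$$I_w=\sum_{s=1}^N\mathbb E\,\frac{\Gamma_w(\ell_s)}{\ell_s(1-\ell_s)},\qquad\text{and }I_w\le4N\text{ for admissible }w.\tag{6}$$

### A.2 Training Loss

**Lemma 1.** *Let $\theta>0$ and $r_\theta=\sum_ic_i/(c_i+\theta)$. Let $\ell=L_{U,\alpha}(V)$, where $V$ is any function of $y$. Then*

$$\mathbb E\,\ell\gtrsim\min\{\theta r_\theta,\ d^2r_\theta^2/N\}.$$

*If $dr_\theta\ge8$, then also*

$$\mathbb E\,\frac1\ell\lesssim\frac1{\theta r_\theta}+\frac N{d^2r_\theta^2}.$$

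*Proof.* Take the admissible array $w_{ij}=1/(c_i+c_j+\theta)$ and $A=\rho$. The numbers $b_i=c_i\sum_jw_{ij}$ satisfy $b_i\le dc_i/\theta$ and $2\sum_ib_i=\sum_{i,j}(c_i+c_j)w_{ij}\ge dr_\theta$. Moreover,

$$\sum_ic_i(1-\operatorname{Re}W_{ii})=1-z\le\ell,\qquad\sum_{i,j}w_{ij}c_i^2|W_{ij}|^2\le r_\theta\le1/\theta .$$

Thus (4) yields

$$\Delta_w\ell\ \ge\ z\,dr_\theta-\frac{2d\ell}\theta-2r_\theta\ \ge\ \frac{dr_\theta}2-\frac{3d\ell}\theta .$$

With $\Gamma_w(\ell)\le2\ell$, (3) and (6) give $dr_\theta/2\le3d\,\mathbb E\ell/\theta+\sqrt{8N\,\mathbb E\ell}$. This proves the first claim.

For the second, let $f=\ln(\ell+\tau)$ with $\tau>0$. The chain rule gives

$$\Delta_wf\ge\frac{dr_\theta/2-2}{\ell+\tau}-\frac{3d}\theta,\qquad\Gamma_w(f)\le\frac2{\ell+\tau}.$$

By (3), $x=\mathbb E(\ell+\tau)^{-1}$ satisfies $dr_\theta x/4\le3d/\theta+\sqrt{8Nx}$. Solve for $x$ and let $\tau\to0$. ∎

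*Proof of the lower bound in Theorem 1.* As $\theta$ grows, $\theta r_\theta$ increases continuously from $0$ to $1$, while $d^2r_\theta^2/N$ decreases to $0$. Choose $\theta$ where they agree, and let $r$ be the number of weights above $\theta$. Then $r\le2r_\theta$ and $T_{d-r}\le2\theta r_\theta$, so Lemma 1 gives the claim. ∎

*Proof of Corollary 1.* Write $E=E(\alpha)$. By the law of large numbers, the weights outside $[e^{-E-\gamma n/4},e^{-E+\gamma n/4}]$ sum to $o(1)$. At most $e^{E+\gamma n/4}$ weights reach the lower endpoint, so the second case follows from Theorem 1.

For the first case, let $\theta=e^{-E+\gamma n/4}$. Let $S$ be spanned by the $k$ Schmidt vectors of weight at most $\theta$. Then $k\ge d-1/\theta\ge d/2$ for large $n$, and $I_S\le8\theta N$ by (6). For $z=\operatorname{Tr}(\rho P_k\hat V^\dagger U)$, (4) gives

$$-\Delta_S|z|^2\ge2k|z|^2-2,\qquad\Gamma_S(|z|^2)\le4\theta|z|^2 .$$

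By (3), $\mathbb E|z|^2\lesssim1/k+\theta^2N/k^2\to0$. Finally, $|\operatorname{Tr}(\rho\hat V^\dagger U)|\le|z|+1-T_k=|z|+o(1)$. ∎

### A.3 Risk

In the rest of this appendix, let $\delta=(d+1)\,\mathbb E R_U(\hat V)$.

**Lemma 2.** *Let $S_j$ be pairwise orthogonal nonzero subspaces, possibly depending on $y$, with fixed dimensions $k_j\ge8\delta$. Then $\sum_jk_j^4/I_{S_j}\le4\delta$.*

*Proof.* Take $V=\hat V$, $A=I$, and $\phi=d^2-|z|^2$, so that $\mathbb E\phi=d\delta$. With $z\ge0$, put $e=d-z\le\phi/d$. Any $k$ diagonal entries of $W$ have total real part at least $k-e$. Hence, for $\dim S=k$, (4) gives

$$\Delta_S\phi\ge2k\big((d-e)(k-e)-1\big)\ge2k(dk-2\phi-1).$$

In particular, $\mathbb E\Delta_{S_j}\phi\ge dk_j^2$. The Hermitian part of $W$ has trace $z$, so $\|\operatorname{Im}W\|_F^2\le d-z^2/d$. Thus

$$\sum_j\Gamma_{S_j}(\phi)\le4z^2\|\operatorname{Im}W\|_F^2\le4d\phi .$$

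By (3), $\sum_jd^2k_j^4/I_{S_j}\le4d^2\delta$. ∎

*Proof of the lower bound in Theorem 2.* The right side of (2) is at most $1$, so we may assume $\delta\le d/128$. Let $j_0\ge0$ be minimal with $2^{j_0}\ge8\delta$, and put $m=2^{j_0+1}-2\le32\delta$.

For $j\ge j_0$ with $2^{j+1}-1\le d$, let $S_j$ be spanned by the Schmidt vectors with $2^j\le i<2^{j+1}$. Its dimension is $k_j=2^j$ and its largest weight is $\bar c_j=c_{2^{j+1}-1}$. We have $\bar c_j>0$, since otherwise $I_{S_j}=0$, contradicting Lemma 2. Each $k>m$ lies in one of the ranges $2^{j+1}-1\le k<2^{j+2}-1$, on which $c_k\ge\bar c_j$. Therefore,

$$\sum_{k>m}\frac k{\sqrt{c_k}}\lesssim\sum_j\frac{k_j^2}{\sqrt{\bar c_j}},\qquad\sum_{k>m}\frac{k^2}{c_k^2}\lesssim\sum_j\frac{k_j^3}{\bar c_j^2}.\tag{7}$$

The array equal to $1/(2\bar c_j)$ on each block $S_j$ and zero elsewhere is admissible, so $\sum_jI_{S_j}/\bar c_j\le8N$. Lemma 2 and the Cauchy–Schwarz inequality give $(\sum_jk_j^2/\sqrt{\bar c_j})^2\le32N\delta$. By (7), the second term in (2) is $\lesssim\delta$.

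Now let $\theta=c_{\lceil d/2\rceil}$, so that $r_\theta\ge d/4$. Since $m\le d/4$, the bound just proved implies $d^4/(N\theta)\lesssim\delta\le d$. Lemma 1 thus gives $\mathbb E[1/\ell_s]\lesssim N/d^4$ for every shot $s$. By (4), $\Gamma_{S_j}(\ell_s)\le4(1-\ell_s)k_j\bar c_j^2$. Hence (6) yields

$$I_{S_j}\lesssim k_j\bar c_j^2N^2/d^4 .$$

Lemma 2 and (7) now show that the third term in (2) is also $\lesssim\delta$. ∎

*Proof of Corollary 2.* Let $\theta=c_{\lceil d/2\rceil}$. Distinguishing $m>d/4$ from $m\le d/4$ in (2) gives $R^*_\alpha(N)\gtrsim\min\{1,d^3/(N\theta)\}$. The weights with $d/2\le k\le3d/4$ lie in $[\theta,4/d]$, so $E(\alpha)\gtrsim d\theta\ln d$. This proves the lower bound. For equal weights, $m=0$ or $m=d$ gives the matching upper bound. ∎

### A.4 Several Samples

*Proof of the lower bounds in Theorem 3.* We prove (i), which includes ordinary shots as $b=2$. Let $\theta=2\min\{t,d\}/d$. Consider the reduced states of the samples used in shots $1,\dots,s$. Let $\Pi_s$ project onto the orthogonal complement of all their eigenvectors with eigenvalue above $\theta$.

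There are fewer than $d/2$ such eigenvectors in total. The projectors $\Pi_s$ are decreasing, and $\Pi_s$ is determined before the outcome of shot $s$. The reduced state $\rho_s$ used in that shot satisfies $\|\Pi_s\rho_s\Pi_s\|\le\theta$. By (5), each outcome probability satisfies $\|\Pi_s\nabla q\,\Pi_s\|_F^2\le4\theta q$.

Let $D_s$ be the sum of the first $s$ scores. The martingale property gives

$$\mathbb E\|\Pi_sD_s\Pi_s\|_F^2\le\mathbb E\|\Pi_sD_{s-1}\Pi_s\|_F^2+4b\theta\le\mathbb E\|\Pi_{s-1}D_{s-1}\Pi_{s-1}\|_F^2+4b\theta .$$

Choose a subspace $S$ of dimension $k=\lceil d/2\rceil$ in the range of $\Pi_N$. Then $I_S\le4b\theta N$. By Lemma 2, either $\delta>k/8$ or $\delta\ge k^4/(16b\theta N)$, as claimed.

For (ii), use the same argument with $\Pi_s=P_{\lceil d/2\rceil}$ and $\theta=2/d$. ∎

## Appendix B: Optimal Learners

Here $U$ is fixed and $u_i=U|i\rangle$. The claimed rates change by a constant factor when $N$ does, so our learners may use $O(N)$ shots. We may also assume that the claimed rate is below a small universal constant.

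We use two standard facts. First, if a matrix is within $\epsilon$ of an isometry in operator or Frobenius norm, its polar factor is within $2\epsilon$ of that isometry. Second, concentration of measure [20, Theorem 5.17] gives, for Haar-random $G\in\mathcal U(k)$ and $p\ge1$,

$$\|\langle G,M\rangle\|_{L^p}\lesssim\sqrt{p/k}\,\|M\|_F.\tag{8}$$

**Lemma 3.** *Let $Y\in\{0,1\}$, and let $Z$ be a random matrix with at most $D$ rows and columns. Assume $\|\mathbb E[Y|Z]\|_{L^2}\le q$, and $\|\langle x,Zx'\rangle\|_{L^p}\le\sigma p$ for all unit vectors $x,x'$ and all $p\ge1$. Let $\Xi$ be the mean of $\nu\ge D/q$ independent copies of $YZ$, minus its expectation. Then $(\mathbb E\|\Xi\|^4)^{1/2}\lesssim\sigma^2qD/\nu$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathbb E|Y\langle x,Zx'\rangle|^p\le q(2\sigma p)^p$. Bernstein's inequality [21, Theorem 2.10] gives $|\langle x,\Xi x'\rangle|\lesssim\sigma(\sqrt{qu/\nu}+u/\nu)$ except with probability $4e^{-u}$. A union bound over two $1/4$-nets of size at most $9^{2D}$ gives the same bound for $\|\Xi\|$, with $D+u$ in place of $u$. Integrate this tail bound. ∎

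### B.1 The Heaviest Column

**Lemma 4.** *Let $T_{d-r}\le1/2$ and $N\ge d^2r^2$. With $2N$ shots, a learner can find a unit vector $v_i$ for each $i>d-r$ with $c_i=c_d$ such that, for one common random phase $\omega$,*

$$(\mathbb E\|v_i-\omega u_i\|^4)^{1/2}\lesssim d^2r^2/N .$$

*Proof.* Let $Q=I-P_{d-r}$, $M=U\rho$, and $s=\|\rho Q\|_F^2$. The assumption gives $s\ge1/(4r)$, $c_d\ge1/(2r)$, and $\|\rho\|_F^2\le2s$.

Use independent Haar-random hypotheses $V$, so that $\Pr(Y=1|V)=|\langle V,M\rangle|^2$. The Haar integration formula of order two [22] gives

$$(d^2-1)\,\mathbb E\big[Y\langle V,X\rangle V\big]=\|\rho\|_F^2X-\tfrac1dX\rho^2+\langle M,X\rangle M-\tfrac1dMM^\dagger X .$$

The first two terms are known to the learner. Subtract them and compress to the $dr$-dimensional space of matrices with $X=XQ$. From $N$ shots, this yields an unbiased Hermitian estimate $\hat{\mathcal B}$ of

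$$\mathcal B(X)=\langle MQ,X\rangle MQ-\tfrac1dMM^\dagger X .$$

Lemma 3, with $D=dr$, $\sigma\asymp1/d$, and $q\asymp s/d$, shows $(\mathbb E\|\hat{\mathcal B}-\mathcal B\|^4)^{1/2}\lesssim d^2rs/N$.

The operator $\mathcal B$ is a positive rank-one operator minus a positive semidefinite one. Its top eigenvalue satisfies $\kappa\ge s-c_d^2/d\ge s/2$, and all other eigenvalues are nonpositive. The eigenvalue equation shows that a unit top eigenvector is

$$X_0=U\operatorname{diag}(x_i)Q,\qquad x_i\propto\frac{c_i}{\kappa+c_i^2/d}.$$

Since $c_i^2/d\le\kappa$, we have $x_i\ge c_i/(2\sqrt s)$. By the Davis–Kahan bound [23], a unit top eigenvector $\hat X$ of $\hat{\mathcal B}$ satisfies $\|\hat X-\omega X_0\|_F\lesssim\|\hat{\mathcal B}-\mathcal B\|/s$ for some phase $\omega$.

Form an independent estimate $\hat{\mathcal B}'$ from $N$ further shots, and let $v_i$ be the normalized column $i$ of $\hat{\mathcal B}'(\hat X)$. Before normalization, this column is the sum of three parts:

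- The vector $\omega\kappa x_iu_i$ has norm $\gtrsim c_d\sqrt s$.
- Column $i$ of $\mathcal B(\hat X-\omega X_0)$ has norm at most $2c_d\sqrt s\,\|\hat X-\omega X_0\|_F$.
- Column $i$ of $(\hat{\mathcal B}'-\mathcal B)(\hat X)$ has squared norm $\lesssim d^2s/N$ in $L^2$, by Lemma 3 with $D=d$.

The squared relative error is thus $\lesssim d^2r/(Ns)+d^2/(Nc_d^2)\lesssim d^2r^2/N$ in $L^2$. ∎

### B.2 Fitting Columns in Order of Weight

Fix $r$ with $\lambda:=T_{d-r}+d^2r^2/N\le1/4$, and a cutoff $K$ with

$$T_K\le2\lambda,\qquad c_i\ge\lambda/r\ \text{ for all }i>K.\tag{9}$$

Call the indices above $K$ *heavy*, and put $\gamma_g=2^{-g-1}/r$. Split the heavy indices into groups. Let $B_0=\{d\}$, and let $B_1$ contain the other heavy indices with $c_i\ge\gamma_1$. For $g\ge2$, let $B_g$ contain those with $\gamma_g\le c_i<2\gamma_g$. Empty groups are skipped.

Let $k_g=\max B_g$ and $\mu_g=\sum_{i\in B_g}c_i$, and let $Q_g$ select the columns in $B_g$. The weight outside $B_0\cup B_1$ is at most $\max\{2\lambda,\lambda+1/4\}\le1/2$.

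**The learner.** Stage $0$ obtains $v_d$ from Lemma 4. At the start of stage $g\ge1$, the orthonormal columns $v_i$ with $i>k_g$ of the hypothesis $V$ are fixed. Let $\Pi_g$ project onto their orthogonal complement.

In each of $N_g$ shots, the free columns are filled by a fresh Haar-random unitary map $G$ from the range of $P_{k_g}$ onto the range of $\Pi_g$. Then

$$\Pr(Y=1|G)=|a_g+\langle G,M_g\rangle|^2,\qquad a_g=\sum_{i>k_g}c_i\langle v_i,u_i\rangle,\qquad M_g=\Pi_gU\rho P_{k_g}.$$

Phase symmetry and $\mathbb E[\langle G,M_g\rangle G]=M_g/k_g$ give

$$\mathbb E[k_gYG]=\mathbb E[k_g(Y-1)G]=\bar a_gM_g .$$

The learner averages $k_gYG$ if $g=1$, and $k_g(Y-1)G$ if $g\ge2$. It keeps the columns in $B_g$ and divides column $i$ by $c_i$. Write the result as

$$X_g=\bar a_g(\Pi_gUQ_g+\xi_g).$$

The new columns $VQ_g$ are a polar factor of $X_g$, chosen inside the range of $\Pi_g$.

**Error propagation.** Let $\omega_g=\bar a_g/|a_g|$ for $g\ge1$. Let $\omega_0$ be the phase of $\langle u_d,v_d\rangle$, and let $\xi_0=\bar\omega_0v_d-u_d$. Define

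$$\eta_g=\|\xi_g\|^2,\qquad\epsilon_g=\|(V-\omega_gU)Q_g\|\le2,\qquad\mathcal E_g=\sum_{h<g}\mu_h\epsilon_h^2 .$$

Let $\Omega_g$ be the event that $\eta_0\le1/2$ and $\mathcal E_g\le1/2$. It is determined before stage $g\ge1$. For the analysis only, set $\eta_g=\epsilon_g=0$ when $\Omega_g$ fails. We write $\Omega$ and $\mathcal E$ for the values after the last stage.

**Lemma 5.** *On $\Omega_g$, the following statements hold. Statements (i) and (ii) also hold after the last stage, with $k_g$ the number of remaining columns.*

*(i) We have $|a_1|\ge c_d/2$, and $|a_g|\ge1/4$ if $g\ge2$. Every completion of the fixed columns has loss at most $4T_{k_g}+\mathcal E_g$.*

*(ii) We have $|\omega_g-\omega_0|^2\lesssim\mathcal E_g$.*

*(iii) We have $\epsilon_g^2\le8\sum_{h\le g}\eta_h$.*

*Proof.* We have $\bar a_1=\omega_0c_d(1-\eta_0/2)$ and $\bar a_{h+1}=\omega_h(|a_h|+\zeta_h)$, where $\zeta_h=\sum_{i\in B_h}c_i\langle\omega_hu_i,v_i\rangle$. Since all these vectors are unit vectors,

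$$\operatorname{Re}\zeta_h\ge\mu_h(1-\epsilon_h^2/2),\qquad|\zeta_h-\mu_h|\le\mu_h\epsilon_h .$$

By induction, the first inequality gives $|a_g|\ge1-T_{k_g}-\mathcal E_g/2$. In particular, $\omega_g$ and $\xi_g$ are well defined on $\Omega_g$. The free columns change the amplitude by at most $T_{k_g}$, and $1-|z|^2\le2(1-|z|)$. This proves (i).

For $h\ge1$ we have $|a_h|+\mu_h\ge1/4$. The second inequality thus gives $|\omega_{h+1}-\omega_h|\le8\mu_h\epsilon_h$. Summing and applying the Cauchy–Schwarz inequality proves (ii).

For $h<g$, the projector $\Pi_g$ annihilates the columns found in stage $h$, so $\Pi_gUQ_h=-\Pi_g\xi_h$. The projectors $\Pi_g$ and $UP_{k_g}U^\dagger$ have equal rank. Therefore,

$$\|(I-\Pi_g)UP_{k_g}\|^2=\|\Pi_gU(I-P_{k_g})\|^2\le\sum_{h<g}\eta_h .$$

Hence $\|X_g/\bar a_g-UQ_g\|^2\le2\sum_{h\le g}\eta_h$, and passing to the polar factor proves (iii). ∎

**Choice of the shots.** In stage $1$, take $N_1=N$. By (8), Lemma 3 applies with $Z=k_1G$, $D=k_1$, $\sigma\asymp\sqrt{k_1}$, and $q\asymp c_d^2$. Together with Lemma 4, this gives

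$$\|\eta_0\|_{L^2}+\|\eta_1\|_{L^2}\lesssim d^2r^2/N\le\lambda .$$

For $g\ge2$, condition on the past and apply Lemma 3 to $1-Y$, with $q=4T_{k_g}+\mathcal E_g+\lambda$. Provided that $N_g(T_{k_g}+\lambda)\ge k_g$, we obtain

$$\|\eta_g\|_{L^2}\lesssim\frac{k_g^2\,(T_{k_g}+\lambda+\|\mathcal E_g\|_{L^2})}{N_g\gamma_g^2}.\tag{10}$$

This bound uses only that $\gamma_g$ is a lower bound on the weights in $B_g$.

For $g\ge2$, choose any $N_g\ge t_gN$, where $t_g=(T_{k_g}+\lambda)/(r\gamma_g)$. The proviso holds because $T_{k_g}\ge\gamma_g$ and $N\lambda\ge d^2r^2$. If $k_g\ge i$, then $2\gamma_g\ge\max\{c_i,\lambda/r\}$. Summing geometric series gives

$$\sum_{g\ge2}t_g\lesssim1+\frac1r\sum_i\frac{c_i}{\max\{c_i,\lambda/r\}}\le1+\frac1r\Big(r+\frac{rT_{d-r}}\lambda\Big)\le3 .$$

So $O(N)$ shots suffice. With this choice, (10) gives $T_{k_g}\|\eta_g\|_{L^2}\lesssim t_g(\lambda+\|\mathcal E_g\|_{L^2})$. Lemma 5(iii) gives $\mathcal E_{g+1}\le8\sum_{h\le g}T_{k_h}\eta_h$. Consequently,

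$$\|\mathcal E_{g+1}\|_{L^2}\lesssim\lambda+\sum_{h=2}^gt_h(\lambda+\|\mathcal E_h\|_{L^2}).$$

The discrete Gronwall inequality and Markov's inequality now yield

$$\|\mathcal E\|_{L^2}\lesssim\lambda,\qquad\Pr(\Omega^c)\lesssim\lambda.\tag{11}$$

*Proof of the upper bound in Theorem 1.* Let $r$ minimize (1), and let $K$ be the number of weights below $\lambda/r$. Then $T_K\le T_{d-r}+\lambda$, so (9) holds. Run the learner and complete $V$ arbitrarily. By Lemma 5(i) and (11), the expected loss is $\lesssim\lambda$. ∎

### B.3 Risk

*Proof of the upper bound in Theorem 2.* Let $\delta$ be the value of the minimum in (2), and put $r=d$ and $\lambda=d^4/N$. The minimizing $m$ is at most $\delta$, so

$$\frac1N\Big(\sum_{k>\delta}\frac k{\sqrt{c_k}}\Big)^2\le\delta,\qquad\frac\lambda N\sum_{k>\delta}\frac{k^2}{c_k^2}\le\delta.\tag{12}$$

We may assume that $\delta/d$ is small. Since $c_k\le2/d$ for $k\le\lceil d/2\rceil$, the first inequality gives $d\lambda\lesssim\delta$. Let $K$ be the number of indices with $kc_k\le\lambda$. Then $T_K\le\lambda$, and (9) holds.

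The event $\Omega^c$ will contribute only $O(\lambda)=O(\delta/d)$ to the risk. All errors below are therefore restricted to $\Omega$.

*Step 1: the heavy columns.* For $g\ge2$, we have $T_{k_g}+\lambda\le4k_g\gamma_g$. Thus (10) and (11) give $\|\eta_g\|_{L^2}\lesssim k_g^3/(N_g\gamma_g)$.

Distribute $N$ additional shots over the groups with $g\ge2$ and $k_g>4\delta$, in proportion to $k_g^2/\sqrt{\gamma_g}$. Summing over these groups,

$$\sum_g\frac{k_g^2}{\sqrt{\gamma_g}}\lesssim\sum_{k>\delta}k\sum_{g:\,k_g\ge k}\frac1{\sqrt{\gamma_g}}\lesssim\sum_{k>\delta}\frac k{\sqrt{c_k}}.$$

By (12), and since stages $0$ and $1$ contribute $O(d\lambda)$,

$$\sum_{g:\,k_g>4\delta}k_g\|\eta_g\|_{L^2}\lesssim\delta.\tag{13}$$

Let $\omega$ be the phase $\omega_g$ reached after the last heavy group. The groups with $k_g\le4\delta$ contain at most $4\delta$ columns. Lemma 5(ii) and (iii) therefore give

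$$\mathbb E\|(V-\omega U)(I-P_K)\|_F^2\lesssim\delta+d\,\mathbb E\mathcal E+\sum_{g:\,k_g>4\delta}k_g\,\mathbb E\eta_g\lesssim\delta.\tag{14}$$

If $K\le4\delta$, any completion of $V$ finishes the proof. Assume $K>4\delta$.

*Step 2: a rough fit of the light columns.* Continue the same procedure with the groups $\{i:k_g/2<i\le k_g\}$ for $k_g=K,\lfloor K/2\rfloor,\lfloor K/4\rfloor,\dots$, as long as $k_g>4\delta$. Let $\gamma_g$ now be the smallest weight in the group, and use

$$N_g=\big\lceil N(\delta/k_g)^{1/4}+N/d\,\big\rceil$$

shots. These sum to $O(N)$ and satisfy the proviso of (10). The light groups add at most $4T_K\le4\lambda$ to $\mathcal E$, so (11) remains valid.

The indices between $k_g/4$ and $\lfloor k_g/2\rfloor+1$ exceed $\delta$ and have weight at most $\gamma_g$. Hence (12) gives $\lambda k_g^3/(N\gamma_g^2)\lesssim\delta$, and (10) gives $\|\eta_g\|_{L^2}\lesssim(\delta/k_g)^{3/4}$. By (13), the values $\|\eta_h\|_{L^2}$ of the heavy groups sum to $O(\delta/K)$.

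Fill the last at most $4\delta$ columns arbitrarily, and put $W=\omega V^\dagger U$ and $Z=W-I$. By Lemma 5, each light group satisfies $\big\|\,\|ZQ_g\|^2\big\|_{L^2}\lesssim(\delta/k_g)^{3/4}$. Moreover,

$$\|P_KZ^\dagger ZP_K\|_F=\|ZP_KZ^\dagger\|_F\le8\sqrt\delta+\sum_{g\text{ light}}\sqrt{k_g}\,\|ZQ_g\|^2 .$$

Minkowski's inequality and a geometric sum give

$$\mathbb E\|P_KZ^\dagger ZP_K\|_F^2\lesssim\delta.\tag{15}$$

*Step 3: one joint correction.* Consider the $K\times K$ array with entries $\frac14i^{1/2}j^{-3/2}$ for $i\le j$ and zero otherwise. Its row and column sums are at most $1$, so it is dominated entrywise by a doubly stochastic matrix $(p_{ij})$. In particular, $\sum_{i\le j}1/p_{ij}\le8j^2$. By Birkhoff's theorem, there is a random permutation $\pi$ with $\Pr(\pi(j)=i)=p_{ij}$.

Perform $N$ shots with hypotheses $V(G\oplus I)$, where $G=\sum_{j\le K}\zeta_j|\pi(j)\rangle\langle j|$ has a fresh permutation and fresh independent uniform phases $\zeta_j$. By the choice of $\omega$, the number $a=\sum_{i>K}c_iW_{ii}$ is real, with $0\le1-a\le\lambda+\mathcal E$. We have

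$$\Pr(Y=1|G)=\Big|a+\sum_{j\le K}c_j\bar\zeta_jW_{\pi(j)j}\Big|^2,\qquad\mathbb E[(Y-1)G_{ij}]=a\,p_{ij}c_jW_{ij}.$$

For $i\le j$ and $\delta<j\le K$, let $\hat W_{ij}$ be the empirical mean of $(Y-1)G_{ij}/(p_{ij}c_j)$. By Lemma 5(i), its variance is at most $(4\lambda+\mathcal E)/(Np_{ij}c_j^2)$. Adding the bias and using (11) and (12),

$$\mathbb E\sum_{i,j}|\hat W_{ij}-W_{ij}|^2\lesssim\frac\lambda N\sum_{j>\delta}\frac{j^2}{c_j^2}+d\lambda\lesssim\delta.\tag{16}$$

Let $\hat A$ be the anti-Hermitian matrix with $\hat A_{ij}=\hat W_{ij}$ for the estimated pairs $i<j$ and $\hat A_{jj}=\mathrm i\operatorname{Im}\hat W_{jj}$. All entries not determined by these are zero.

Unitarity gives $Z+Z^\dagger=-Z^\dagger Z$. Thus (15) and (16) imply $\mathbb E\|\hat A-P_KZP_K\|_F^2\lesssim\delta$, where the block of indices at most $\delta$ contributes at most $4\delta$. Since $Z$ is normal, $\|Z-P_KZP_K\|_F^2\le2\|Z(I-P_K)\|_F^2$, which is bounded by (14). Altogether,

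$$\mathbb E\|V(I+\hat A)-\omega U\|_F^2\lesssim\delta .$$

The polar factor of $V(I+\hat A)$ therefore has expected risk $\lesssim\delta/d$. ∎

### B.4 Several Samples

*Proof of the upper bound in Theorem 3.* We may assume $t\le d$. Cover a basis by $t$ sets of size $r=\lceil(d-1)/t\rceil+1\le3d/t$, each containing $|1\rangle$. For each set, use the sample with equal weights on that set and apply Lemma 4 with $N/t$ in place of $N$.

This estimates every column of the set with expected squared error $\lesssim\varepsilon:=d^4/(tN)$, up to one phase per set. Multiply the estimates from each set by the phase that best aligns its column $1$ with column $1$ of the first set. The remaining phase differences are bounded by a constant times the errors in these columns.

Thus every column has expected squared error $\lesssim\varepsilon$ relative to one common phase. The polar factor of the assembled matrix has expected risk $\lesssim\varepsilon$. ∎

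## Appendix C: Simulation by Separable Samples

Let $W=V^\dagger U$, $z=\operatorname{Tr}(\rho W)$, and $F=|z|^2$. For unit vectors $x,x'$, a shot with sample $x$ and hypothesis $VD$, where $Dx=x'$, is a coin of bias $|\langle x',Wx\rangle|^2$. By normalizing and randomly discarding successes, one shot also gives a coin of bias $|\langle x',Wx\rangle|^2/36$ whenever $\|x\|\le2$ and $\|x'\|\le3$.

In this appendix, random phases are independent and uniform on $(\pm1\pm\mathrm i)/\sqrt2$. Let $\psi=\sum_i\sqrt{c_i}\zeta_i|i\rangle$ with such phases. Then

$$\mathbb E\langle\psi,W\psi\rangle=z,\qquad\mathbb E|\langle\psi,W\psi\rangle|^2=F+\sum_{i\ne j}c_ic_j|W_{ij}|^2.\tag{17}$$

Let $\Lambda=\lceil C\ln(1/\eta)\rceil$ for a large constant $C$. We call a quantity *negligible* if it is at most $\operatorname{poly}(\Lambda/\eta)\,e^{-\Omega(\Lambda)}$.

**Lemma 6.** *For integer $1\le m\le40/\eta$, there is an estimator $\hat F_m$ using $O(m\Lambda^2)$ separable shots with the following properties. It satisfies $|\hat F_m|\lesssim m\Lambda$. Except with negligible probability, $|\hat F_m-F|\le F/4+1/m$. If $F\ge1/m$, its bias is negligible.*

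*Proof.* A *reference* is a pair $x=\psi_0$, $x'=\psi_0+\psi_1$, where $\psi_0,\psi_1$ are independent copies of $\psi$. Put $a=\langle x',Wx\rangle$. The reference defines two coins.

The first coin has bias $p=|a|^2/36$. The second draws fresh $\psi,\zeta,\zeta'$ and uses the vectors $x+\zeta'\psi$ and $x'+\zeta\zeta'\psi$, whose amplitude is

$$a+\bar\zeta\langle\psi,W\psi\rangle+\zeta'\langle x',W\psi\rangle+\bar\zeta\bar\zeta'\langle\psi,Wx\rangle .$$

Let $Y$ be its outcome, $q=\mathbb EY$, and $X=\zeta Y$. Averaging over the phases gives $q\ge p$ and $\mathbb EX=\bar az/36$. Hence $36|\mathbb EX|^2=pF$.

Let $s=F+\sum_{i,j}c_ic_j|W_{ij}|^2$. Over the choice of the reference, (17) gives $s\le\mathbb E|a|^2\le2s$ and $\mathbb Eq\lesssim s$. Since $a$ has degree two in independent signs, Bonami's lemma [24] gives $\mathbb E|a|^4\lesssim s^2$. By the Paley–Zygmund and Markov inequalities, a reference satisfies $p\ge s/72$ and $q\le C_0p$ with constant probability, for a universal $C_0$.

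Draw $\Lambda$ references and toss each coin $\nu=C_1m\Lambda$ times, where $C_1$ is a large constant. Accept the first reference whose frequencies satisfy $\hat p\ge1/(100m)$ and $\hat q\le2C_0\hat p$. If none is accepted, return $0$. By Chernoff's bound, the following hold except with negligible probability:

- If $F\ge1/m$, some reference is accepted.
- An accepted reference has $p\ge1/(125m)$ and $q\le4C_0p$.

For the accepted reference, let $X_1,X_2$ be means of $\nu$ fresh copies of $X$ each. Let $J$ count the successes in $\nu$ fresh tosses of the first coin. Return

$$\hat F_m=36\operatorname{Re}(X_1\overline{X_2})\,\frac{\nu+1}{J+1}.$$

Its conditional mean is $F(1-(1-p)^{\nu+1})$, which proves the claim about the bias. Except with negligible probability, Bernstein's inequality gives $|X_i-\mathbb EX|\lesssim\sqrt{p/(C_1m)}$ and $(\nu+1)/(J+1)=(1+O(C_1^{-1/2}))/p$. The error bound follows for large $C_1$. ∎

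*Proof of Theorem 4.* By (17),

$$1-F=\big(1-\mathbb E|\langle\psi,W\psi\rangle|^2\big)+\sum_{i\ne j}c_ic_j|W_{ij}|^2 .$$

Each of the two terms is the bias of a coin that takes at most one separable shot. So $O(\Lambda)$ shots give an unbiased estimator $\tilde F\le1$ of $F$. If $F\ge1/16$, it is nonnegative except with negligible probability.

Put $\pi_m=\min\{1,32/m\}$ and draw $u$ uniformly from $[0,1]$. For $m=1,2,4,\dots$, up to the first power of two that is at least $20/\eta$, do the following:

1. If $u>\pi_m$, return $0$.
2. Compute $\hat F_m$. If $\hat F_m<4/m$, go to the next level.
3. Otherwise compute a fresh estimate $F'$, using $\tilde F$ if $m\le32$ and Lemma 6 if $m>32$. Return $1$ with probability $F'/\pi_m$, clipped to $[0,1]$, and return $0$ otherwise.

After the last level, return $0$. The expected number of shots is $\lesssim\sum_m\pi_m\,m\Lambda^2\lesssim\Lambda^3$.

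For the analysis, draw the estimates of step 2 for all levels in advance, independently of $u$. Except with negligible probability, they all satisfy the error bound of Lemma 6. Condition on such values. If no level reaches its threshold, then $F\le\eta/3$ and the output is $0$.

Otherwise, let $m$ be the first level that reaches it. Then $F\ge2.4/m$. If $m\le32$, this gives $F\ge1/16$. If $m>32$, the previous level gives $F\le14/m$. In both cases, $F'\in[0,\pi_m]$ except with negligible probability, and $F'$ has negligible bias.

Level $m$ is executed with probability $\pi_m$, so the output is $1$ with probability $F$, up to a negligible error. For large $C$, the negligible terms sum to less than $\eta/2$. ∎
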